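\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\emm}{\mathrm{e}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bb}{\bm{\beta}}
\newcommand{\Z}{\mathbb{Z}}

\title{Single-Sample Learning of $H$-Colorings:\\ Intermediate Rates and Undecidability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how accurately the color weights of an $H$-coloring model can be estimated from one
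sample on an $n$-vertex graph of bounded degree. Galanis, Kalavasis and Kandiros (SODA 2024)
obtained error $O(n^{-1/2})$ whenever $H$ satisfies their 2-Rainbow Condition, and showed that
for proper colorings the only alternative is non-identifiability. We show that this
classification does not extend to general $H$, even on graphs of maximum degree $11$.

First, for every rational $\alpha\in(0,1/2)$ we construct a fixed $H$ whose minimax error, in the
worst case over all such graphs, is $\Theta(n^{-\alpha})$. A linear-time estimator attains this
rate. Second, no algorithm can distinguish the constraint graphs that satisfy the 2-Rainbow
Condition from those for which learning is impossible, so no decidable condition characterizes
single-sample learnability. Third, when the 2-Rainbow Condition holds, the optimal constant in
$O(n^{-1/2})$ is not bounded by any computable function of the number of colors.

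All three results follow from a simulation theorem. It turns any locally checkable rule into a
constraint graph for which the information in one sample is governed by the number of
unavoidable violations of the rule.
\end{abstract}

\section{Introduction}

In single-sample learning, we know the graph underlying a Markov random field, observe one
configuration, and have to estimate the parameters. For the Ising model on bounded-degree graphs,
the work of Chatterjee \cite{Cha} gives error $O(n^{-1/2})$ at every temperature. Hard
constraints change the picture, since they can fix the value of the statistic that a parameter
controls.

Bhattacharya and Ramanan \cite{BR} initiated the study of this problem for $H$-colorings, the
general model with pairwise hard constraints. Galanis, Kalavasis and Kandiros \cite{GKK} then
found a sharp transition for proper $q$-colorings of graphs of maximum degree $d$: the weights can
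be estimated with error $O(n^{-1/2})$ if $q\ge d+2$, and are not identifiable if $q\le d+1$. For
general $H$, they examined several candidate criteria for learnability and proved that one of
them, the 2-Rainbow Condition, is sufficient for error $O(n^{-1/2})$.

There are two natural ways in which one might hope to complete these results. One is a dichotomy,
stating that for every $H$ and $d$ either the rate $n^{-1/2}$ is attainable or learning is
impossible. The other is a checkable criterion that is both necessary and sufficient. We prove
that neither exists.

\subsection{Results for the rate of estimation}

\paragraph{Definitions.}
A constraint graph $H$ has vertex set $[q]$, with $q\ge 2$, and may have loops. An $H$-coloring of
a simple graph $G$ is a homomorphism $\sigma\colon G\to H$. With $c_r(\sigma)$ denoting the number
of vertices of color $r$, the model is the distribution on $H$-colorings given by
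\[
\Pr_{G,H,\bb}[\sigma]\propto\exp\Big(\sum_{r\in[q]}\beta_r c_r(\sigma)\Big),
\qquad \bb\in\cP_B=\{\bb\in[-B,B]^q:\beta_q=0\}.
\]
Throughout, $\cG$ is the class of graphs of maximum degree at most $11$. The \emph{minimax error}
$\err_H(n,B)$ is the infimum of all $\delta$ with the following property: for every $H$-colorable
$G\in\cG$ with at least $n$ vertices, some estimator $\widehat\bb(\sigma)$ satisfies
$\Pr_{G,H,\bb}[\|\widehat\bb-\bb\|_2\le\delta]\ge 2/3$ for all $\bb\in\cP_B$.

For $r\in[q-1]$, call a vertex \emph{$r$-flexible} in $\sigma$ if giving it either of the colors
$r$ and $q$, with no other change, yields an $H$-coloring. Let $u_{rq}(\sigma)$ be the number of
such vertices. The \emph{2-Rainbow Condition} of \cite{GKK} holds at $\bb$ if, for some
$\delta>0$, a sample on any $n$-vertex $G\in\cG$ has $u_{rq}(\sigma)\ge\delta n$ for all $r$ with
probability $1-o(1)$. Implicit constants below may depend on $H$, $B$ and $\epsilon$, but never on
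$G$.

Our first result shows that the possible exponents are dense between the two known behaviors.

\begin{theorem}[Intermediate Rates]\label{thm:rates}
For every rational $\alpha\in(0,1/2)$ there is a constraint graph $H$ such that
$\err_H(n,B)=\Theta(n^{-\alpha})$ for every $B>0$. More precisely, the following hold.
\begin{itemize}
\item For every $\epsilon>0$, a linear-time algorithm, given any $n$-vertex $G\in\cG$ and
$\sigma\sim\Pr_{G,H,\bb}$ with $\bb\in\cP_B$, estimates $\bb$ with error $O(n^{-\alpha})$ with
probability at least $1-\epsilon$.
\item For every $n$, there is a connected $G\in\cG$ with at least $n$ vertices on which every
estimator has error $\Omega(n^{-\alpha})$ with probability at least $1/3$ for some
$\bb\in\cP_B$.
\end{itemize}
\end{theorem}

Exponents above $1/2$ cannot occur (see Lemma~\ref{lem:lower}). Note that an intermediate rate
along \emph{one} sequence of graphs is easy to arrange: for proper colorings, add a few isolated
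vertices to a union of $q$-cliques. Deleting those vertices then destroys all information. In
Theorem~\ref{thm:rates}, the informative vertices can be made a vanishing fraction of the graph,
and yet every graph in $\cG$ has $\Omega(n^{2\alpha})$ of them.

\subsection{Results for learnability criteria}

Theorem~\ref{thm:rates} shows that the 2-Rainbow Condition is not necessary for consistent
estimation. The next result rules out every decidable replacement.

\begin{theorem}[Undecidability]\label{thm:undec}
There is no algorithm that halts on every constraint graph $H$, accepts all $H$ of the first kind
below, and rejects all $H$ of the second kind.
\begin{itemize}
\item (2-Rainbow holds) $H$ satisfies the 2-Rainbow Condition at every $\bb$, and
$\err_H(n,B)=O(n^{-1/2})$ for every $B>0$.
\item (Learning is impossible) There are connected graphs $G\in\cG$ with an arbitrarily large
number $n$ of vertices such that
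$\KL\big(\Pr_{G,H,\bm 0}\,\|\,\Pr_{G,H,(B,\dots,B,0)}\big)\le B\emm^{-\Omega(n)}$ for every $B>0$.
\end{itemize}
\end{theorem}

Thus any decidable sufficient condition for consistent estimation misses some models that are
already covered by \cite{GKK}. Even for these models, the constant in the error bound cannot be
controlled in terms of the size of $H$.

\begin{theorem}[Uncomputable Constants]\label{thm:const}
For every computable $f\colon\mathbb N\to\mathbb N$ there is a constraint graph $H$, with some
number $q$ of colors, that satisfies the 2-Rainbow Condition at every $\bb$ and has
$\liminf_{n\to\infty}\sqrt n\,\err_H(n,1)\ge f(q)$.
\end{theorem}

Our constraint graphs are very large and are tailored to the degree bound, which we have not tried
to minimize. We leave open whether it is decidable that a given $H$ is learnable for all degree
bounds at once.

\subsection{Related Work}

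\paragraph{Single-sample estimation.}
The closest works are \cite{BR,GKK}. Galanis, Goldberg and Zhang \cite{GGZ} sharpened the $k$-SAT
bounds of \cite{GKK}, and Chauhan and Panageas \cite{CP} treated Ising models truncated by a
formula. For bounded degrees, these works prove either the rate $n^{-1/2}$ or impossibility.
Slower rates are known for Ising models on graphs of growing degree \cite{BM}. We know of no earlier
fixed $H$ with an intermediate worst-case rate on bounded-degree graphs, and of no earlier
undecidability result for this estimation problem.

\paragraph{Undecidability for local constraints.}
Undecidability of local constraints goes back to the domino problem \cite{Ber,GK}. It also arises
for locally checkable labelings \cite{NS} and for local statistics of sparse graphs \cite{Cso},
where uncomputable bounds appear as well \cite{LTV}. For homomorphisms from $\Z^2$ to $H$,
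Chandgotia, Gangloff, Hellouin de Menibus and Oprocha \cite{CGHO} proved by a topological method
that a mixing property is undecidable. In our problem the input graph is arbitrary, and the
property concerns a random homomorphism.

\paragraph{Ideas used from earlier work.}
Lemma~\ref{lem:pattern} is a version of the theorem of H\"aggkvist and Hell \cite{HH} (see also
\cite{DMN}), to which we add a local repair property. Obtaining rigid gadgets from overlapping
triangles is standard \cite{HN}. The networks of Section~\ref{sec:rates} are pieces of
Diestel--Leader graphs \cite{DL} with Margulis--Gabber--Galil expanders \cite{GG} on their levels.
A different tower of expanders was enforced by local rules by Adler, K\"ohler and Peng \cite{AKP}.
Our estimator is a form of Besag's coding method \cite{Bes}, and its analysis uses disjoint
neighborhoods as in \cite{GKK}.

\section{Overview: Sites and Local Rules}

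Write $\cN_R(v)$ for the set of vertices at distance at most $R$ from $v$. Our upper bounds come
from places where every color can be made available by a local change.

\begin{definition}
Let $R\ge1$. A vertex $v$ is an \emph{$R$-site} of an $H$-coloring $\sigma$ if, for every
$r\in[q-1]$, some $H$-coloring agrees with $\sigma$ outside $\cN_R(v)$ and makes $v$ $r$-flexible.
\end{definition}

The next two lemmas contain all the statistics that we need. They are proved in
Appendix~\ref{app:stat}.

\begin{lemma}\label{lem:upper}
Fix $H,R,B,\epsilon$. Suppose that $G\in\cG$ is $H$-colorable and that each of its $H$-colorings
has at least $m>0$ $R$-sites. Let $\sigma\sim\Pr_{G,H,\bb}$ with $\bb\in\cP_B$. Then, with
probability $1-O(\emm^{-\Omega(m)})$, we have $u_{rq}(\sigma)=\Omega(m)$ for all $r\in[q-1]$.
Moreover, a linear-time estimator has error $O(m^{-1/2})$ with probability at least $1-\epsilon$.
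\end{lemma}

\begin{lemma}\label{lem:lower}
Let $\mu=\E_{G,H,\bm 0}[c_q]$. Then
$\KL(\Pr_{G,H,\bm 0}\,\|\,\Pr_{G,H,(B,\dots,B,0)})\le B\mu$. If an estimator on $G$ has error at
most $\delta$ with probability at least $2/3$ for all $\bb\in\cP_B$, then
$\delta\ge B/(2+15\sqrt{B\mu})$.
\end{lemma}

We control both $m$ and $\mu$ by the same combinatorial quantity.

\begin{definition}
Fix $\Delta\ge2$ and a finite set of labels. A \emph{network} is a finite set of labeled nodes,
each having $\Delta$ numbered ports, together with a set of links. A link joins two distinct
ports, possibly of the same node, and each port is in at most one link. A \emph{local rule}
specifies a radius $\ell_0$ and declares each node $x$ \emph{good} or \emph{bad} according to the
isomorphism type of the subnetwork, rooted at $x$, induced by the nodes within distance $\ell_0$
of $x$. We let $D(n)$ be the least number of bad nodes in a network with at least $n$ nodes.
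\end{definition}

\begin{theorem}[Simulation]\label{thm:sim}
From a local rule one can compute a constraint graph $H$ and positive integers $R,C$ such that the
following hold.
\begin{enumerate}[label=(\alph*)]
\item Every $n$-vertex $G\in\cG$ is $H$-colorable, and each of its $H$-colorings has at least
$\min\{n/C,\,D(n/C)\}$ $R$-sites.
\item For every connected network $Z$ with $m$ nodes, $t$ of them bad, there is a connected
$G(Z)\in\cG$ with between $m$ and $Cm$ vertices such that
$\E_{G(Z),H,\bm 0}[c_q]\le Ct+\emm^{-m}$.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:sim}. Roughly, the colors of $H$ check whether $G$ looks locally
like an encoding of a good node, and they forbid the color $q$ wherever the check succeeds. The
difficulty is that the two parts pull in opposite directions. For (a), every color must be usable
in every graph of $\cG$, including the colors that perform the check. Some vertices must therefore
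be allowed to ignore a neighbor. For (b), this must not let a coloring fake a violation or switch
the check off locally. We reconcile the two with gadgets whose vertices already have degree $11$,
so that an arbitrary input graph cannot attach anything else to them.

\section{Proof of Theorem~\ref{thm:rates}}\label{sec:rates}

Fix integers $p\ge2$ and $k>b:=p^2$, and let $\gamma=\log b/\log k$. We construct a rule with
$D(n)=\Theta(n^\gamma)$. The intended networks have levels, and each level is smaller than the
previous one by a factor $k/b$. On the other hand, the levels consist of expanders that grow by a
factor $b$ at each step. The two trends meet at a level of size about $n^\gamma$, where the rule
has to fail.

\subsection{The rule}

Let $\mathcal S$ consist of the four maps $(v_1,v_2)\mapsto(v_1,v_1+v_2+c)$ and
$(v_1,v_2)\mapsto(v_1+v_2+c,v_2)$ with $c\in\{0,1\}$, and write $c_g$ for the constant of
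$g\in\mathcal S$. They act on $V_j=\{0,\dots,p^j-1\}^2$ modulo $p^j$.

\begin{lemma}[Gabber and Galil \cite{GG}]\label{lem:GG}
There is an absolute constant $\lambda\in(0,1]$ such that, for every $m\ge1$ and every
$Y\subseteq\Z_m^2$ of density $y$, the set $\big(\bigcup_{g\in\mathcal S}gY\big)\setminus Y$ has
density at least $\lambda y(1-y)$.
\end{lemma}

Write $v\in V_j$ as $\sum_{i<j}a_ip^i$ with \emph{digits} $a_i\in V_1$. Each $g\in\mathcal S$ can
be computed digit by digit, starting with carry $c_g$. On digit $a=(a',a'')$ and carry
$\kappa\in\{0,1\}$, the new carry is $\kappa^+(a)=\lfloor(a'+a''+\kappa)/p\rfloor$. The output
digit $g_\kappa(a)$ is obtained from $a$ by putting $(a'+a''+\kappa)\bmod p$ in the coordinate
that $g$ changes.

The label of a node $x$ states whether $x$ is a \emph{leaf}, and gives a \emph{mark} in $[k]$ and a
carry $\kappa_g(x)\in\{0,1\}$ for each $g\in\mathcal S$. A node has an up-port for each digit $a$,
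a down-port for each element of $[k]$, and an out-port and an in-port for each $g\in\mathcal S$.
We write $x\cdot a$ and $gx$ for the nodes linked to up-port $a$ and to out-port $g$ of $x$. The
node $x$ is good if the following hold.
\begin{enumerate}[label=(R\arabic*)]
\item Each up-port of $x$ is linked to a down-port whose number is the mark of $x$. If $x$ is not a
leaf, each of its down-ports is linked to an up-port.
\item For each $g$, out-port $g$ of $x$ is linked to in-port $g$ of a node with the same mark as
$x$. If $x$ is a leaf, then $gx=x$ and $\kappa_g(x)=c_g$.
\item For all $a$ and $g$, with $\kappa=\kappa_g(x)$, we have $\kappa_g(x\cdot a)=\kappa^+(a)$ and
$g(x\cdot a)=(gx)\cdot g_\kappa(a)$, both sides being defined.
\end{enumerate}

\subsection{Counting bad nodes}

\begin{lemma}\label{lem:few}
For each $J\ge0$ there is a connected network $Z_J$ with at least $k^J$ nodes, at most $b^J$ of
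them bad.
\end{lemma}

\begin{proof}
For $0\le j\le J$, the nodes of level $j$ are the pairs $(u,v)\in[k]^{J-j}\times V_j$. The leaves
are the nodes of level $0$. The mark of $(u,v)$ is the first symbol of $u$ (or $1$ if $u$ is
empty), and its carries are $\lfloor(v_1+v_2+c_g)/p^j\rfloor$. For $j<J$ and $s\in[k]$, link
up-port $a$ of the level-$j$ node $(su,v)$ to down-port $s$ of $(u,v+p^ja)$. On every level, link
out-port $g$ of $(u,v)$ to in-port $g$ of $(u,gv)$. All nodes below level $J$ are good and have a
path to level $J$. That level has $b^J$ nodes and is connected by Lemma~\ref{lem:GG}.
\end{proof}

The converse has to handle arbitrary networks, which need not have levels.

\begin{lemma}\label{lem:many}
Every network with $n$ nodes has $\Omega(n^\gamma)$ bad nodes.
\end{lemma}

\begin{proof}
Let $t$ be the number of bad nodes. We may assume that $t\le n/(2k)$. There are $bn$ up-ports, so
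by (R1) at most $bn/k\le n-n/k$ good nodes are not leaves. Hence there are at least $n/(2k)$ good
leaves.

Given a good leaf $x$ and $v\in V_j$ with digits $a_0,\dots,a_{j-1}$, the \emph{climb} of $v$ is
the sequence $x_0=x$, $x_{i+1}=x_i\cdot a_i$. If it reaches a bad node $x_i$, it ends there, and we
say that it \emph{fails at step $i$}. By (R1), a climb can be retraced through the down-ports, so
\begin{equation}\label{eq:retrace}
\text{$x_i$ and the marks of $x_0,\dots,x_{i-1}$ determine $x$ and $a_0,\dots,a_{i-1}$.}
\end{equation}
Let $f_i(x)$ be the density in $V_i$ of the climbs from $x$ that fail at step $i$. By
\eqref{eq:retrace}, $\sum_xf_i(x)\le t(k/b)^i$, where the sum is over the good leaves. Put
$\eta=\lambda/(20k)$, and let $J\ge0$ be least with $b^J\ge t/\eta$. If $t\ge1$, then
$b^J\le bt/\eta$, and so
\begin{equation}\label{eq:early}
\sum_x\sum_{i=1}^Jf_i(x)\le kt(k/b)^J\le k\eta\,k^J\le k\eta\,(bt/\eta)^{1/\gamma}.
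\end{equation}
The outer inequality also holds if $t=0$. We claim that $\sum_{i=1}^Jf_i(x)>\eta$ for every good
leaf $x$. With \eqref{eq:early}, this gives $n/(2k)\le k(bt/\eta)^{1/\gamma}$ and proves the lemma.

Suppose that the claim fails for $x$, and consider only climbs from $x$. For a word
$s=s_0\cdots s_{j-1}$ over $[k]$, let $F(s)$ be the set of $v\in V_j$ whose climb fails at some
step $i\le j$ after seeing the marks $s_0,\dots,s_{i-1}$. The steps $i\le J$ contribute density at
most $\eta$. By \eqref{eq:retrace}, each later step $i$ contributes at most $tb^{-i}$. So $F(s)$
has density at most $2\eta$.

For $s_j\in[k]$, let $Y=Y(ss_j)$ be the set of $v\in V_j$ whose climb consists of good nodes
$x_0,\dots,x_j$ with marks $s_0,\dots,s_j$. Take $v\in Y$ and $g\in\mathcal S$. By (R2) at $x_0$
and induction using (R3), $\kappa_g(x_i)$ is the carry into digit $i$ in the computation of $gv$,
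and following the first $i$ digits of $gv$ from $x$ leads to $gx_i$. By (R2), $gx_i$ has mark
$s_i$. Therefore $gv\in Y\cup F(s)$. By Lemma~\ref{lem:GG}, the density $y$ of $Y$ satisfies
$\lambda y(1-y)\le2\eta$, so
\begin{equation}\label{eq:gap}
y>1/2\quad\text{or}\quad y\le 1/(5k).
\end{equation}

We show by induction that for every $j$ one of the sets $Y(ss_j)\subseteq V_j$ has density above
$1/2$. For $j=0$, take $s_0$ to be the mark of $x$. If $Y(s)\subseteq V_{j-1}$ has density above
$1/2$, its preimage in $V_j$ is covered by $F(s)$ and the $k$ sets $Y(ss_j)$. One of the latter has
density at least $(1/2-2\eta)/k>1/(5k)$, and hence above $1/2$ by \eqref{eq:gap}. Finally, by
\eqref{eq:retrace}, the climbs of distinct elements of $Y(ss_j)$ end at distinct nodes. Thus
$n>b^j/2$ for every $j$, a contradiction.
\end{proof}

\subsection{Putting everything together}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
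Write $2\alpha=i/j$ with integers $0<i<j$, and take $p=2^i$ and $k=4^j$, so that $\gamma=2\alpha$.
Let $H$ be given by Theorem~\ref{thm:sim} for the rule above. By Lemma~\ref{lem:many}, every
$H$-coloring of an $n$-vertex $G\in\cG$ has $\Omega(n^{2\alpha})$ $R$-sites, and
Lemma~\ref{lem:upper} gives the estimator. For the lower bound, let $J=\lceil\log_kn\rceil$. The
graph $G(Z_J)$ is connected, has at least $n$ vertices, and has
$\mu\le Cb^J+1=O(n^{2\alpha})$. Now apply Lemma~\ref{lem:lower}.
\end{proof}

\section{Proof of Theorems~\ref{thm:undec} and~\ref{thm:const}}

A finite set of Wang tiles specifies which tiles may be horizontal or vertical neighbors. Berger
\cite{Ber} proved that it is undecidable whether such a set tiles the plane. Gurevich and Koryakov
\cite{GK} proved that no algorithm that always halts separates the sets that do not tile the plane
from those that have a doubly periodic tiling.

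Given a tile set $T$, consider networks whose nodes are labeled by tiles and have ports north,
east, south and west. Declare $x$ good if its east port is linked to the west port of a node
$\mathsf Ex$, its north port is linked to the south port of a node $\mathsf Nx$, the tiles match
across both links, and $\mathsf{NE}x=\mathsf{EN}x$ with both sides defined. Let $H_T$ and $C$ be
computed from this rule by Theorem~\ref{thm:sim}.

\begin{proof}[Proof of Theorem~\ref{thm:undec}]
Suppose that $T$ does not tile the plane. By compactness, it fails to tile some $s\times s$
square. If all nodes within distance $2s$ of a node $x$ were good, the labels of
$\mathsf E^i\mathsf N^jx$ for $0\le i,j<s$ would tile that square. Hence $D(n)\ge n/4^{2s+1}$. By
Theorem~\ref{thm:sim}(a) and Lemma~\ref{lem:upper}, $H_T$ is of the first kind.

If $T$ has a doubly periodic tiling, it tiles arbitrarily large tori, which are connected networks
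without bad nodes. By Theorem~\ref{thm:sim}(b) and Lemma~\ref{lem:lower}, $H_T$ is of the second
kind. An algorithm separating the two kinds would therefore contradict \cite{GK}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:const}]
A tiled $s\times s$ square is a connected network $Z$ with at most $2s$ bad nodes. The union of
$\lceil n/s^2\rceil$ disjoint copies of $G(Z)$ has at least $n$ vertices, and it has
$\mu\le\lceil n/s^2\rceil(2Cs+1)\le4Cn/s$ for large $n$. So, if $T$ tiles this square,
Lemma~\ref{lem:lower} gives
\[
\liminf_{n\to\infty}\sqrt n\,\err_{H_T}(n,1)\ge\tfrac1{30}\sqrt{s/C}.
\]
Suppose that the theorem fails for $f$. Given $T$, compute $H_T$, its number $q$ of colors, and
$s=900\,Cf(q)^2+1$. If $T$ does not tile the plane, then $H_T$ satisfies the 2-Rainbow Condition at
every $\bb$, so the limit inferior is below $f(q)$ and $T$ does not tile the $s\times s$ square.
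Testing this square thus decides whether $T$ tiles the plane, contradicting \cite{Ber}.
\end{proof}

\section{Proof of Theorem~\ref{thm:sim}}\label{sec:sim}

We use two general tools, both proved in Appendix~\ref{app:tools}. The first replaces networks by
labeled cubic graphs.

\begin{lemma}\label{lem:cubic}
From a local rule one can compute a finite set $\Lambda$, positive integers $\ell,C_0$, and a
finite set of \emph{allowed} rooted $\Lambda$-labeled graphs with the following properties. Call a
vertex $y$ of a $\Lambda$-labeled graph \emph{good} if all vertices of $\cN_\ell(y)$ have degree
three and the graph they induce, rooted at $y$, is isomorphic to an allowed one. Otherwise call $y$
\emph{bad}.
\begin{enumerate}[label=(\alph*)]
\item Every $\Lambda$-labeled graph with $n\ge1$ vertices has at least $\min\{n/2,D(n/C_0)\}$ bad
vertices.
\item For every connected network $Z$ with $m$ nodes, $t$ of them bad, there is a connected,
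cubic, $3$-colorable $\Lambda$-labeled graph $X(Z)$ with $C_0m$ vertices, at most $C_0t$ of them
bad.
\end{enumerate}
\end{lemma}

The second tool enforces forbidden patterns by edge constraints. A \emph{lettered graph} is a
simple graph with a letter from a fixed finite alphabet at each vertex. Given a finite family of
connected lettered graphs, called \emph{patterns}, a lettered graph is \emph{legal} if no pattern
has a letter-preserving homomorphism to it.

\begin{lemma}\label{lem:pattern}
Suppose that each pattern has at most $\rho$ vertices. One can compute a graph $H_0$, and a letter
for each of its colors, such that the following hold for all $G\in\cG$.
\begin{enumerate}[label=(\alph*)]
\item The letters of any $H_0$-coloring of $G$ form a legal lettering.
\item Let $\tau$ be a legal lettering of $G$, let $U\subseteq V(G)$, and let $\sigma$ be an
$H_0$-coloring of $G-U$ whose letters agree with $\tau$. Then $G$ has an $H_0$-coloring with
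letters $\tau$ that agrees with $\sigma$ at all vertices at distance more than $3\rho$ from $U$.
\end{enumerate}
\end{lemma}

In particular, taking $U=V(G)$, every legal lettering comes from an $H_0$-coloring.

\subsection{A rigid gadget}

A \emph{name} is an element of $\Sigma=\Lambda\times[3^{2\ell+3}]\times[3]$, and its first
coordinate is its label. Two names are \emph{compatible} if their last coordinates differ. Fix
$L\ge2000+2|\Sigma|^2$ with $L\equiv1\pmod 3$. For the ordered pairs $(a,b)$ of compatible names,
choose distinct residues $s_{ab}\in\Z_L\setminus\{0,\pm1,\pm2\}$ with $s_{ba}=-s_{ab}$.

The graph $\Gamma$ consists of a \emph{ring} and $110$ \emph{gates}. The ring has vertex set
$\Z_L$, with $i$ adjacent to $i\pm1$ and $i\pm2$. Its vertex $0$ is the \emph{hub}. The gates
$g_0,\dots,g_{109}$ form a cycle, and $g_i$ is also adjacent to the eight ring vertices $i+110j$
with $j\in\{0,1,\dots,6,8\}$. So each gate has degree $10$, and each ring vertex has at most one
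gate neighbor. For $0\le j\le10$, \emph{group $j$} consists of the ten gates $g_i$ with
$i\equiv j\pmod{11}$.

The graph $K$, whose vertices are called \emph{types}, contains a copy $\Gamma_a$ of $\Gamma$ for
each name $a$. For compatible $a,b$, \emph{cross edges} join ring vertex $i$ of $\Gamma_a$ to ring
vertices $i$ and $i+s_{ab}$ of $\Gamma_b$, for every $i$. Observe that
\begin{equation}\label{eq:nogroup}
\text{no vertex of $K$ is adjacent to all gates of a group.}
\end{equation}
The graph $K^+$ is obtained from $K$ by adding, for every $a$ and $j$, a \emph{door} adjacent to
group $j$ of $\Gamma_a$ and to ring vertex $-1$ of $\Gamma_a$.

\begin{lemma}\label{lem:rigid}
Every homomorphism from the ring to $K^+$ is an isomorphism onto the ring of some $\Gamma_a$.
Every homomorphism from $\Gamma$ to $K^+$ is the natural isomorphism onto some $\Gamma_a$.
\end{lemma}

\begin{proof}
No gate or door lies in a triangle. Since $s_{ab}\notin\{\pm1,\pm2\}$, each triangle of $K^+$
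either lies in one ring or consists of three cross edges. Consecutive triangles $\{i,i+1,i+2\}$ of
the ring share an edge, so a homomorphism sends the ring either into one ring or entirely onto
cross edges. The cross edges form a $3$-colorable graph, whereas the ring is not $3$-colorable
because $3\nmid L$. So the image lies in the ring of some $\Gamma_a$. Deleting any vertex makes a
ring $3$-colorable (delete $0$ and color $i$ by $i\bmod3$), so the map is onto and is an
isomorphism. It preserves the edges that lie in two triangles of the ring, namely the edges
$\{i,i+1\}$. Hence it is a rotation or a reflection of $\Z_L$.

Only the gates of $\Gamma_a$ have eight neighbors in its ring. So a homomorphism from $\Gamma$
sends gates to gates of $\Gamma_a$, and preserves the set $[0,769]\cup[880,989]$ of ring vertices
with a gate neighbor. No nontrivial rotation or reflection preserves this set. Finally, each gate
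is determined by its ring neighbors.
\end{proof}

Let $Y$ be a labeled graph with a good vertex $y$ and $V(Y)=\cN_{\ell+1}(y)$. Suppose that its
vertices are given distinct names that have the right labels and are compatible along edges. Take
the copies $\Gamma_a$ for these names, together with the cross edges for the edges of $Y$. We call
this subgraph of $K$ a \emph{patch}, and the copy corresponding to $y$ its \emph{central} copy.

\subsection{The constraint graph}

The alphabet has three kinds of letters. Solid letters describe a map to $K$, plain letters can be
used in any graph, and the host letter will permit a vertex to ignore some neighbors.
\begin{itemize}
\item There is a \emph{solid} letter for each type, except that each hub type has two solid
letters, one \emph{active} and one \emph{inactive}.
\item Each \emph{plain} letter has a \emph{list}, which is a set of at most $11$ types. There is an
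\emph{ordinary} plain letter for each such set. In addition, each door is a plain letter, whose
list is its neighborhood in $K^+$.
\item There is one \emph{host} letter.
\end{itemize}
We apply these terms also to the vertices and colors that carry the letters. In a lettered graph,
a \emph{cell} is a type-preserving copy of some $\Gamma_a$ on solid vertices. (Copies need not be
induced.) A solid vertex whose type lies in a ring is \emph{guarded} if a path of at most $L$
solid vertices joins it to an active hub. A lettered graph is legal if the following hold.
\begin{enumerate}[label=(L\arabic*)]
\item Adjacent solid vertices have types adjacent in $K$. The list of a plain vertex contains the
types of its solid neighbors. No two doors are adjacent.
\item No plain vertex has two guarded neighbors of different types. No host has a guarded neighbor.
\item The hub of a cell is active whenever (i) one of its gates has a host neighbor, or (ii) there
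are plain vertices $w_0,\dots,w_{10}$, with $w_j$ adjacent to all gates in group $j$ of the cell,
such that some $w_j$ has a host neighbor or all the $w_j$ have a common neighbor.
\item In a type-preserving solid copy of a patch with all hubs active, no gate of the central cell
has a host neighbor.
\end{enumerate}
A type-preserving homomorphism from a subgraph of $K$ is injective. So these conditions say exactly
that a certain finite, computable family of connected patterns has no homomorphism to the graph.
Choose $\rho\ge|V(\Gamma)|+5$ bounding the sizes of these patterns, and let $H_0$ be given by
Lemma~\ref{lem:pattern}.

Call the solid letters and the doors \emph{heavy}. The colors of $H$ are obtained from those of
$H_0$ as follows. Each heavy color is replaced by $W$ copies. Each host color is replaced by one
copy for each letter, and that letter is the \emph{guest} of the copy. Ordinary plain colors are
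kept. Two of these colors, possibly equal, are adjacent if their originals are adjacent in $H_0$,
or if one is a host whose guest is the letter of the other. Finally, we add a color $\star$, with
no letter, that is adjacent exactly to the hosts. We number the colors so that $q=\star$. With
$q_0$ denoting the number of colors for $W=1$, we set
\[
\nu=|V(\Gamma)|+12,\qquad W=6\nu q_0^{\nu}.
\]
Giving every vertex the plain letter with empty list is legal, so every $G\in\cG$ is $H$-colorable.

Fix $G\in\cG$ and an $H$-coloring $\sigma$. An edge is \emph{visible} if neither end has color
$\star$ and the originals of its two colors are adjacent in $H_0$. Other edges are \emph{hidden}.
Let $G_\sigma$ consist of the vertices not colored $\star$ and the visible edges. It is legal by
Lemma~\ref{lem:pattern}(a). The definition of $H$ also gives two facts.
\begin{enumerate}[label=(V\arabic*)]
\item Every hidden edge has a host as an endpoint.
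\item The solid or plain vertices joined to a given host by hidden edges all have the same letter.
\end{enumerate}

A \emph{room} of a cell of $G_\sigma$ consists of vertices $w_0,\dots,w_{10}$ and a \emph{center}
$z$ such that each $w_j$ is adjacent \emph{in $G$} to $z$ and to all gates in group $j$. The hub of
a cell that has a room is called an \emph{anchor}.

\begin{lemma}\label{lem:room}
Suppose that a cell with hub $h$ has a room $w_0,\dots,w_{10},z$.
\begin{enumerate}[label=(\alph*)]
\item Each $w_j$ is plain or a host. Its neighbors in $G$ are exactly $z$ and the gates of group
$j$. The neighbors of $z$ are exactly the $w_j$.
\item Every cell sharing a gate with this cell has hub $h$. In particular, $z$ determines $h$.
\item The hub $h$ is active.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By (V1), (L1) and \eqref{eq:nogroup}, $w_j$ is not solid. It is not colored $\star$ because it
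has solid neighbors. The $w_j$ are distinct by the degree bound, so they are all the neighbors of
$z$. Thus $z$ is not a gate of the cell, and we have found all $11$ neighbors of each $w_j$.

(b) Each gate has ten neighbors in the cell, of distinct types, and its eleventh neighbor is not
solid. A cell containing this gate therefore contains the same ten neighbors. Since the gates form
a cycle and $h$ is adjacent to $g_0$, it contains $h$.

(c) If some $w_j$ is a host, then by (V2) it has a visible edge to a gate, and (L3)(i) applies.
Otherwise all $w_j$ are plain. Their letters are distinct, since a list cannot contain two groups.
If $z$ is a host, then by (V2) some edge $w_jz$ is visible. If not, $z$ is solid or plain and all
these edges are visible. In both cases (L3)(ii) applies.
\end{proof}

\subsection{Every coloring has many sites}

Let $X_\sigma$ be the subgraph of $G$ induced by the anchors. An anchor whose type lies in
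$\Gamma_a$ receives the label of $a$. Put $R=6\rho+1$. In this subsection, all balls around $z$ are
taken in $G$.

\begin{lemma}\label{lem:site}
A vertex $z$ is an $R$-site of $\sigma$ in each of the following cases.
\begin{enumerate}[label=(\Alph*)]
\item There is no anchor in $\cN_{2\rho}(z)$.
\item $z$ is the center of a room of a cell whose hub $h$ is a bad vertex of $X_\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first make all edges near $z$ visible, then surround $z$ by hosts, and finally turn the new
lettering into a coloring.

\medskip\noindent\emph{Step 1: revealing the edges.}
Let $S$ consist of the hosts in $\cN_{3\rho}(z)$ and the vertices of color $\star$ in
$\cN_{3\rho+1}(z)$. No vertex of $S$ has a neighbor of color $\star$ outside $S$. Form $G_1$ from
$G_\sigma$ by including all vertices of $S$ and all edges of $G$ incident with them. Give each
vertex of $S$ the ordinary plain letter that lists the types of its solid neighbors. Also, make
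inactive every hub in $\cN_{2\rho}(z)$ that is not an anchor. By (V1), $G_1$ contains all vertices
of $\cN_{3\rho-1}(z)$ and all edges of $G$ incident with them.

We check that $G_1$ is legal. Condition (L1) is immediate. The solid vertices, their types and the
edges between them are unchanged. The sets of active hubs, guarded vertices and hosts can only
shrink, and no edge between a solid vertex and a remaining host is new. So (L4) and the second part
of (L2) are inherited. A new violation of the first part of (L2) would occur at a former host. By
(V2), that host had a visible edge to a guarded vertex, which is impossible.

For (L3), suppose that a cell with inactive hub $h'$ satisfies (i) or (ii) in $G_1$. If
$h'\in\cN_{2\rho}(z)$, no host remains within distance $\rho$ of $h'$. So the $w_j$ have a common
neighbor and $h'$ is an anchor. But anchors are active by Lemma~\ref{lem:room}(c), and they were
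not changed. Hence $h'\notin\cN_{2\rho}(z)$, and $h'$ was already inactive in $G_\sigma$. We reach
a contradiction by showing that (i) or (ii) held in $G_\sigma$. This is clear if (i) holds in
$G_1$, so assume (ii).
\begin{itemize}
\item If some $w_j$ lies in $S$, it was a host with a visible edge to a gate, so (i) held.
\item Otherwise the $w_j$ were plain, with distinct letters and visible edges to their gates. Let
$v$ be the host neighbor or common neighbor in (ii). If $v\notin S$, the same configuration was
present in $G_\sigma$. If $v\in S$, it is a common neighbor of the plain vertices $w_j$, so it was
a host. By (V2), some edge $w_jv$ was visible, and (ii) held.
\end{itemize}

\noindent\emph{Step 2: placing the hosts.}
Let $G_2=G_1-z$, and give all neighbors of $z$ the host letter. In case (A), also give each solid
vertex at distance two or three from $z$ the ordinary plain letter that lists the types of its
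solid neighbors in $G_1$. We check that $G_2$ is legal. Again (L1) is immediate, and no cell,
active hub or guarded vertex is new.

In case (A), there is no active hub in $\cN_{2\rho}(z)$, hence no guarded vertex in $\cN_4(z)$, and
(L2) is inherited. A new host has no solid vertex within distance two, so it cannot serve as the
host in (L3) or (L4). A new plain vertex was solid in $G_1$, so by \eqref{eq:nogroup} it cannot
serve as a vertex $w_j$ in (L3). Any violation would thus have been present in $G_1$.

In case (B), only the letters of the room vertices $w_j$ have changed, so a new violation must use
one of them as a host. By Lemma~\ref{lem:room}(a), their neighbors in $G_2$ are gates of the given
cell. Gates are neither guarded nor plain, which excludes (L2) and (L3)(ii). In (L3)(i), the cell
would have hub $h$ by Lemma~\ref{lem:room}(b), and $h$ is active.

It remains to exclude (L4) in case (B). Suppose that it fails for a copy of the patch defined by
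$(Y,y)$. The central cell has hub $h$, by Lemma~\ref{lem:room}(b). The copy lies in
$\cN_{2\rho}(z)$ and its hubs are active, so they are all anchors. Consider a hub that corresponds
to a vertex of $Y$ within distance $\ell$ of $y$. In the copy it has four ring edges, one gate edge
and six cross edges, so it has no other edges in $G$. Exactly three of its neighbors have hub
types, and they correspond to its three neighbors in $Y$. Hence the radius-$\ell$ ball of $h$ in
$X_\sigma$ is isomorphic to that of $y$ in $Y$, and all its vertices have degree three. So $h$ is
good, contrary to (B).

\medskip\noindent\emph{Step 3: recoloring.}
Fix $r\in[q-1]$. The lettered graphs $G_2$ and $G_\sigma$ coincide after deleting
$\cN_{3\rho+1}(z)$. By Lemma~\ref{lem:pattern}(b), $G_2$ has an $H_0$-coloring with the prescribed
letters that agrees outside $\cN_R(z)$ with the one underlying $\sigma$. We choose copies of these
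colors as follows. Old hosts keep their guests, and new hosts take the letter of $r$ as their guest.
Heavy vertices keep their colors outside $\cN_R(z)$ and take arbitrary copies inside. Give the
color $\star$ to the vertices outside $G_2$. Apart from $z$, these already had the color $\star$.

This is an $H$-coloring of $G$. The edges of $G_2$ are respected, and the edges at $z$ join $\star$
to hosts. Any other edge was hidden and has no endpoint in $S$, so its endpoints lie outside
$S\cup\cN_{2\rho}(z)$. They have kept their letters and guests, or their color $\star$, so the edge
is allowed for the same reason as before. The new coloring agrees with $\sigma$ outside $\cN_R(z)$,
and $z$ is $r$-flexible in it by the choice of guests.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sim}(a)]
A ball of radius $2\rho$ has at most $A=11^{2\rho+1}$ vertices. If there are at most $n/(2A)$
anchors, then at least $n/2$ vertices satisfy (A). Otherwise, by Lemma~\ref{lem:cubic}(a),
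$X_\sigma$ has at least $\min\{n/(4A),D(n/(2AC_0))\}$ bad vertices. By Lemma~\ref{lem:room}(b),
they give distinct centers satisfying (B). So any $C\ge4AC_0$ works.
\end{proof}

\subsection{The hard instances}

\begin{proof}[Proof of Theorem~\ref{thm:sim}(b)]
Let $X=X(Z)$ be given by Lemma~\ref{lem:cubic}(b), and put $m'=|V(X)|=C_0m$. Since $X$ is cubic and
$3$-colorable, we can give each vertex $y$ a name $a(y)$ with the right label, so that adjacent
vertices have compatible names and vertices within distance $2\ell+2$ have distinct names. To form
$G(Z)$, take for each $y$ a copy $\Gamma^y$ of $\Gamma$ and twelve new vertices attached to it as a
room. For each edge $yy'$ and each $i$, join ring vertex $i$ of $\Gamma^y$ to ring vertices $i$ and
$i+s_{a(y)a(y')}$ of $\Gamma^{y'}$. This graph is connected, has $\nu m'$ vertices, and has maximum
degree $11$.

Call an $H$-coloring \emph{intact} if each $\Gamma^y$ is solid and typed by the natural isomorphism
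onto $\Gamma_{a(y)}$. We prove three claims.

\medskip\noindent\emph{Claim 1: if all vertices of some $\Gamma^y$ are heavy, the coloring is
intact.}
By (V1) and (L1), the letters define a homomorphism $\Gamma^y\to K^+$. By Lemma~\ref{lem:rigid},
$\Gamma^y$ is a cell with its natural hub and gates. Its hub is active by
Lemma~\ref{lem:room}(c), so its ring is guarded.

Any vertex with two guarded neighbors of different types in $G(Z)$ is solid. Indeed, it cannot have
color $\star$, it is not plain by (V1) and (L2), and it is not a host by (V2) and (L2). Hence, for
each neighbor $y'$ of $y$, the ring of $\Gamma^{y'}$ is solid. By Lemma~\ref{lem:rigid}, its
vertices have distinct ring types, and they are guarded through the hub of $\Gamma^y$. The same
observation now shows that the gates of $\Gamma^{y'}$ are solid. Since $X$ is connected, every copy
of $\Gamma$ is a naturally typed cell.

Suppose that adjacent copies $\Gamma^y,\Gamma^{y'}$ are typed as $\Gamma_a,\Gamma_b$. The edge
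between their hubs shows that $a$ and $b$ are compatible. The edge from $0$ to $s_{a(y)a(y')}$ then
shows that $s_{ab}=s_{a(y)a(y')}$. So $(a,b)=(a(y),a(y'))$, proving the claim.

\medskip\noindent\emph{Claim 2: an intact coloring has $c_q\le C_0t$.}
Only the center of a room can have color $\star$, since every other vertex has a solid neighbor.
Suppose that the center attached to $\Gamma^y$ has this color. Then its neighbors are hosts, and by
(V2) they have visible edges to gates of $\Gamma^y$. If $y$ were good, the copies $\Gamma^{y'}$
with $y'\in\cN_{\ell+1}(y)$ would form a copy of a patch, with all hubs active by
Lemma~\ref{lem:room}(c). This would violate (L4). So $y$ is one of the at most $C_0t$ bad vertices.

\medskip\noindent\emph{Claim 3: a uniformly random $H$-coloring is intact with probability at least
$1-(6\nu)^{-m'}$.}
Give each $\Gamma^y$ the types of $\Gamma_{a(y)}$, with the hub active. Give each room vertex $w_j$
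the corresponding door, and give the center the type of ring vertex $-1$ of $\Gamma_{a(y)}$. This
lettering satisfies (L1). It satisfies (L2)--(L4) because there are no hosts, all hubs are active,
and each plain vertex has just one neighbor of ring type. All its letters are heavy, so $G(Z)$ has
at least $W^{\nu m'}$ $H$-colorings. By Claim 1, a coloring that is not intact has at least $m'$
vertices that are not heavy. There are at most $q_0^{\nu m'}W^{(\nu-1)m'}$ such colorings, and the
claim follows from the choice of $W$.

\medskip
Together, the claims give
\[
\E_{G(Z),H,\bm0}[c_q]\le C_0t+\nu m'(6\nu)^{-m'}\le C_0t+\emm^{-m}.
\]
So $C=C_0\max\{4A,\nu\}$ works for both parts of the theorem. Every object in the construction of
$H$, $R$ and $C$ is finite and computable from the rule.
\end{proof}

\appendix

\section{Remaining proofs for the estimation bounds}\label{app:stat}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
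A ball of radius $2R+2$ has at most $M=11^{2R+3}$ vertices. So we can partition $V(G)$ into $M$
classes, in each of which all distances exceed $2R+2$. Fix a class $I$ and a color $r$, and
condition on the colors outside the balls $\cN_R(v)$, $v\in I$. This determines which $v\in I$ are
$R$-sites, since that depends only on the colors at distance exactly $R+1$ from $v$.

The balls are disjoint and non-adjacent, so their colorings are conditionally independent. Each
feasible coloring of a ball has conditional probability at least $p=(q\emm^{2B})^{-M}$. Thus the
sites in $I$ are $r$-flexible independently, each with probability at least $p$. By the Chernoff
bound, the probability that $I$ contains at least $m/M$ sites but fewer than $pm/(2M)$
$r$-flexible vertices is at most $\emm^{-pm/(8M)}$. Some class always contains at least $m/M$
sites, so a union bound over $I$ and $r$ proves the first assertion.

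For the estimator, greedily partition $V(G)$ into $12$ independent sets. For each $r$, take the set
with the most $r$-flexible vertices, and let $N_r$ and $N_q$ count those of its $r$-flexible
vertices that have colors $r$ and $q$. Output $\widehat\beta_r=\ln(N_r/N_q)$, truncated to
$[-B,B]$, or $0$ if either count vanishes. This takes linear time.

For the analysis, fix any one of the $12$ sets and any $r$, and condition on the colors outside the
set. This determines its subset $F$ of $r$-flexible vertices, whose colors are then independent.
Each $v\in F$ has color $q$ with some probability $\pi_v\ge1/(q\emm^B)$, and color $r$ with
probability $\emm^{\beta_r}\pi_v$. So the two counts have means $\Omega(|F|)$, in the ratio
$\emm^{\beta_r}$, and variances at most $|F|$. By Chebyshev's inequality and a union bound over all
sets and colors, with probability at least $1-\epsilon/2$ every count is within
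$\sqrt{48q|F|/\epsilon}$ of its mean. If $m$ exceeds a suitable constant, the first assertion gives
$|F|=\Omega(m)$ for all the chosen sets with probability at least $1-\epsilon/2$. On both events,
$|\widehat\beta_r-\beta_r|=O(m^{-1/2})$ for all $r$. For smaller $m$, the bound follows from the
truncation.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
Let $P_\xi$ be the model with parameter $(\xi,\dots,\xi,0)$, and let $\mu(\xi)$ be the mean of
$c_q$ under it. Since $P_\xi(\sigma)\propto\emm^{-\xi c_q(\sigma)}$,
\[
\KL(P_\xi\|P_{\xi'})+\KL(P_{\xi'}\|P_\xi)=(\xi'-\xi)\big(\mu(\xi)-\mu(\xi')\big).
\]
Taking $\xi=0$ and $\xi'=B$ proves the first assertion. Next, let
$j=\lfloor\sqrt{50B\mu}\rfloor+1$ and split $[0,B]$ into $j$ equal intervals. The right-hand sides
for these intervals sum to at most $B\mu/j$. So some interval $[\xi,\xi']$ has
$\KL(P_\xi\|P_{\xi'})\le B\mu/j^2\le1/50$. By Pinsker's inequality, the two distributions are at
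total variation distance at most $1/10$. If $\delta<B/(2j)$, the success events for the two
parameters are disjoint, which forces distance at least $1/3$. Hence
$\delta\ge B/(2j)\ge B/(2+15\sqrt{B\mu})$.
\end{proof}

\section{Remaining proofs for the simulation}\label{app:tools}

\begin{proof}[Proof of Lemma~\ref{lem:cubic}]
Number the ports $0,\dots,\Delta-1$. For any network $Z$, define $X(Z)$ as follows. For each node
$x$ and each $e\in\{0,1\}$, take a cycle on vertices $(x,e,i)$ with $0\le i<2\Delta$. The label of
$(x,e,i)$ records the label of $x$, the bit $e$ and the position $i$. For each link between port
$i$ of $x$ and port $i'$ of $x'$, join $(x,e,2i)$ to $(x',e,2i')$ for both values of $e$. Finally,
join $(x,0,i)$ to $(x,1,i)$ whenever these still have degree two.

The graph $X(Z)$ is simple and cubic, and it is connected if $Z$ is. Its components have at least
eight vertices, so it is $3$-colorable by Brooks' theorem. Put $C_0=4\Delta$ and
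$\ell=(\ell_0+1)(\Delta+1)$. Allow the radius-$\ell$ balls that occur around a vertex $(x,e,i)$ in
some $X(Z)$ with $x$ good. All of them occur in networks of bounded size, so they can be listed.
This proves (b).

For (a), consider any labeled graph. Call a cycle in it a \emph{block} if it is labeled like one of
the cycles above, and each of its vertices has degree three and has exactly two neighbors with the
same bit and a position of the opposite parity. Distinct blocks are disjoint. They are the nodes of
a network whose links are the edges between block vertices with even positions and equal bits. By
the choice of $\ell$, the ball of $(x,e,i)$ in $X(Z)$ contains the cycles with bit $e$ of all nodes
within distance $\ell_0$ of $x$, and all neighbors of these cycles. Hence every good vertex lies on
a block that is a good node. If fewer than $n/2$ vertices are bad, there are at least $n/(4\Delta)$
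blocks. At least $D(n/C_0)$ of them are then bad nodes, and their vertices are bad.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pattern}]
The idea is that each vertex certifies its neighborhood by a map into a small legal graph, and that
nearby vertices can use separate coordinates for their certificates.

A \emph{chart} is a legal lettered graph on a subset of $[11^{\rho+1}]$. An \emph{entry} is either
blank or a triple $(F,p,j)$, consisting of a chart $F$, a vertex $p$ of $F$, and a \emph{depth}
$j\in\{0,\dots,\rho\}$. Let $M=11^{5\rho+1}$. A color of $H_0$ consists of a letter, one entry for
each of $M$ \emph{channels}, and a selected channel. We require that $p$ has the letter of the
color in every nonblank entry, and that the selected channel has an entry of depth $\rho$. Two
colors are adjacent if the following holds in each channel: whenever one has an entry $(F,p,j)$
with $j\ge1$, the other has an entry $(F,p',j')$ with $p'$ adjacent to $p$ and $j'\ge j-1$.

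(a) Suppose that a pattern maps to $G$, and let $v$ be in its image. The image lies within distance
$\rho-1$ of $v$. So, in the channel selected by $v$, all its vertices have entries of positive
depth with the same chart $F$. These entries give a letter-preserving homomorphism from the pattern
to $F$, contradicting the legality of $F$.

(b) Let $U^+$ be the set of vertices within distance $\rho$ of $U$. Vertices outside $U^+$ keep
their selected channels. Greedily select a channel for each $v\in U^+$ that no other vertex of
$\cN_{5\rho}(v)$ selects. This is possible by the choice of $M$.

We treat each channel $i$ separately. Let $S_i$ be the union of $U$ and the balls $\cN_\rho(v)$ of
those $v\in U^+$ that select $i$. Make the entries on $S_i$ blank. At each $u\notin S_i$ with a
nonblank entry, replace the depth $j$ by $\min\{j,\operatorname{dist}(u,S_i)-1\}$. The edge
constraints hold after this change, because the distance changes by at most one along an edge and
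the neighbors of $S_i$ no longer have positive depth.

Next, for each $v\in U^+$ that selects $i$, identify the lettered graph induced by $\cN_\rho(v)$
with a chart $F_v$. Give each $u\in\cN_\rho(v)$ the entry $(F_v,u,\rho-\operatorname{dist}(u,v))$.
These balls are disjoint, and only their entries of depth zero can have neighbors outside them. So
the edge constraints still hold.

Each $v\in U^+$ now has depth $\rho$ in its selected channel. A vertex $v\notin U^+$ that selects
$i$ has $\operatorname{dist}(v,S_i)\ge\rho+1$, so it has kept depth $\rho$. We have therefore
obtained an $H_0$-coloring with letters $\tau$. All changes occur within distance $\rho$ of some
$S_i$, and hence within distance $3\rho$ of $U$.
\end{proof}

\end{document}
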